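\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{Z}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{Asymptotic normality of a randomized de-sparsified Lasso\\ without sparsity or linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the de-sparsified Lasso when the linear model may be wrong and neither the projected regression vector nor the inverse Gram matrix is sparse. The data are i.i.d.\ and sub-Gaussian, the population Gram matrix is well conditioned, and the conditional variance of the response is bounded below. The penalties have the usual order and are slightly randomized across coordinates. We prove that the estimator is asymptotically normal at rate $\sqrt n$ around the root of its expected estimating equation. This pseudo-true value depends on the sample size and the penalties, but not on the data. Under the usual sparsity conditions it is within $o_P(n^{-1/2})$ of the projected coefficient. The sandwich formula is not valid in this generality: there are examples where its interval covers every fixed number with arbitrarily small probability. A correction based on two least squares fits gives asymptotically exact intervals for the pseudo-true value.
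\end{abstract}

\section{Introduction}

The de-sparsified Lasso \citep{zz14,vdg14} is a standard tool for assigning uncertainty to a regression coefficient when the number $p$ of covariables exceeds the sample size $n$. \citet{bvdg15} asked what it estimates, and whether its standard error is right, if the regression function is nonlinear. For random design their answer parallels the theory of \citet{huber67} and \citet{white80}. The target is a component $\beta^0_j$ of the best linear predictor, and the variance is given by a sandwich formula.

Their theorem requires that both $\beta^0$ and the $j$th row of the inverse Gram matrix are sparse. They also point out that the projection of a nonlinear function can be dense, even when the function involves few variables. Misspecification thus undermines the assumption on which the robustness result rests. The classical theory has no such weakness, since it describes the estimator under essentially every distribution. Our aim is a theory of the latter kind for the de-sparsified Lasso.

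We assume sub-Gaussian data, a well conditioned Gram matrix and a non-degenerate response. The coordinates receive slightly different, randomly drawn penalties. Apart from this, the estimator is unchanged. The penalty level may be a constant multiple of $\sqrt{\log(np)/n}$. Both Lasso fits may then select of the order of $n/\log(np)$ variables, and both may be inconsistent for the projected parameters. We show the following.
\begin{enumerate}
\item The estimator is asymptotically linear and normal at rate $\sqrt n$, around a pseudo-true value $\theta_j$ which depends on $n$ and the penalties (Theorem \ref{th1}).
\item Its variance contains two terms which the sandwich formula omits. They can be estimated consistently, and omitting them can make the coverage arbitrarily poor (Propositions \ref{prop.var} and \ref{prop.fail}).
\item In general, $\theta_j$ approximates the de-sparsified Lasso computed from the population. If both regressions have $o(\sqrt n/\log(np))$ non-zero coefficients, then at the usual penalty level $\theta_j=\beta_j^0+o_P(n^{-1/2})$ and the two terms vanish (Proposition \ref{prop.int}).
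\end{enumerate}
Sparsity is therefore used only to identify the target with $\beta^0_j$. For that purpose some restriction is unavoidable \citep{cg17}.

Several lines of work weaken the assumptions of the de-sparsified Lasso. \citet{bcnz19}, \citet{sb23} and \citet{lww23} require one of the two regressions to be sparse. \citet{bz23} and \citet{cmw23} obtain normal approximations without $\sqrt n$-sparsity, for a correct linear model and Gaussian design with known covariance. \citet{cm24} characterize the bias when the second regression is also estimated inaccurately, again in Gaussian models. These last three papers are the closest distributional results known to us. For $p<n$, projected coefficients can be handled without sparsity \citep{ckr23,ck26}. For $p>n$, \citet{wass14} and \citet{rwg19} avoid modeling assumptions by sample splitting, with a target that depends on the training data. \citet{vsw14} interpret a score test through a penalized population parameter. We are not aware of an earlier $\sqrt n$ limit theorem for the de-sparsified Lasso which covers general non-Gaussian designs with two arbitrary dense regressions.

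Some of our tools are borrowed. Random penalty weights appear in \citet{mb10}. Densities of the Lasso obtained by inverting its optimality conditions are used by \citet{zhou14} and \citet{tian16}. Comparing such densities for neighboring samples is the basis of objective perturbation in differential privacy \citep{cms11,kst12}, and \citet{dwork15} use privacy to control adaptivity. Linearization by the Efron--Stein inequality follows \citet{dbl19}. The main new steps are Lemmas \ref{lem.dec} and \ref{lem.proj}. The first shows that a perturbation below the noise level decouples the Lasso from any single observation. The second shows that the projection of a fixed vector onto the selected variables stabilizes, although the selected set need not.

\section{The de-sparsified Lasso with randomized penalties}\label{sec.method}

Let $V^{(i)}=(X^{(i)},Y^{(i)})$, $i=1,\ldots,n$, be independent copies of $V=(X,Y)\in\R^{p+1}$ with distribution $P$. We write $\by$ for the response vector and $\bx$ for the design matrix, with columns $\bx_l$ and submatrices $\bx_A$. The index $j$ is fixed. The superscript $\circ$, as in $X^\circ$ or $\bx^\circ$, means that the $j$th covariable is replaced by zero.

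For positive weights $\lambda_l$ and $\lambda_l'$, the Lasso and the nodewise Lasso are
\[
\hat\beta=\arg\min_\beta\Big\{\frac{\|\by-\bx\beta\|_2^2}{2n}+\sum_l\lambda_l|\beta_l|\Big\},\qquad
\hat\gamma=\arg\min_{\gamma:\,\gamma_j=0}\Big\{\frac{\|\bx_j-\bx\gamma\|_2^2}{2n}+\sum_{l\ne j}\lambda'_l|\gamma_l|\Big\}.
\]
With $\bz=\bx_j-\bx\hat\gamma$, the de-sparsified Lasso is
\begin{equation}\label{eq.est}
\hat b_j=\frac{\bz^T(\by-\bx^\circ\hat\beta)}{\bz^T\bx_j}.
\end{equation}
In degenerate cases we use minimal norm solutions, generalized inverses and the convention $x/0=0$.

Put $L=\log(np)$. Given a level $\lambda$ and a spread $\tau$, the weights are drawn as
\begin{equation}\label{eq.weights}
\lambda_l=\max\{\lambda/2,\ \mu_l+\nu\zeta_l\},\qquad \mu_l=\lambda+\tau E_l,\qquad \nu=(nL)^{-1/2}.
\end{equation}
Here $E_l$ is standard exponential and $\zeta_l$ has density $e^{-|x|}/2$. The weights $\lambda_l'$ are drawn in the same way. All draws are independent of each other and of the data, and $\cW$ denotes their collection. One admissible choice is $\tau=(\lambda/\sqrt n)^{1/2}$. Each ratio $\lambda_l/\lambda$ then tends to one in probability.

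Limits are taken as $n\to\infty$, along arbitrary sequences of $p$, $P$, $\lambda$ and $\tau$ satisfying the assumptions below. The results are thus uniform over these classes. The symbols $o_P$ and $O_P$ refer to the data and $\cW$ jointly.

\section{Random design model}\label{sec.random}

The estimator (\ref{eq.est}) solves $\bz^T(\by-t\bx_j-\bx^\circ\hat\beta)=0$ in $t$. As in the classical theory, we define its pseudo-true value as the root of the expected equation:
\begin{equation}\label{eq.target}
\theta_j=\frac{\EE[\bz^T(\by-\bx^\circ\hat\beta)\mid\cW]}{\EE[\bz^T\bx_j\mid\cW]} .
\end{equation}
This is a function of $P$, $n$ and the weights, and it is fixed before any data are seen. By exchangeability, it is an instrumental variable coefficient with instrument $\bz_1$, the nodewise residual of a single observation. The instrument is nearly orthogonal to every other covariable, since the optimality conditions give $|\EE[\bz_1X^{(1)}_l\mid\cW]|\le\lambda_l'$ for $l\neq j$.

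\medskip\noindent\textbf{Assumptions.} For a fixed constant $\kappa\ge1$:
\begin{description}
\item[(A1)] $\EE\exp\{(a^TV)^2/\kappa^2\}\le2$ for every unit vector $a\in\R^{p+1}$;
\item[(A2)] the smallest eigenvalue of $\Sigma=\EE XX^T$ is at least $\kappa^{-2}$;
\item[(A3)] $\Var(Y\mid X)\ge\kappa^{-2}$ almost surely.
\end{description}
For the tuning parameters:
\begin{description}
\item[(B1)] $D\sqrt{L/n}\le\lambda\le1$ and $0\le\tau\le\lambda$, where $D=D(\kappa)$ is a sufficiently large constant;
\item[(B2)] $\sqrt n\,\tau\to\infty$.
\end{description}
Condition (A1) bounds the largest eigenvalue of $\Sigma$ by $\kappa^2$. The covariables may be discrete, the errors may be heteroscedastic, and no conditional mean has to be linear.

\begin{theo}\label{th1}
Let $\hat b_j$ be given by (\ref{eq.est}) and (\ref{eq.weights}), and assume (A1)--(A3) and (B1). Then $\hat b_j-\theta_j=O_P(n^{-1/2})$. If (B2) also holds, there is a quadratic form $\bar\varphi$ on $\R^{p+1}$, depending on $\cW$ but not on the data, such that
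\begin{equation}\label{eq.lin}
\frac{\bz^T\bx_j}{\sqrt n}(\hat b_j-\theta_j)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\bar\varphi(V^{(i)})-\int\bar\varphi\,dP\Big)+o_P(1).
\end{equation}
Its variance $\omega^2$ under $P$ lies between two positive constants which depend only on $\kappa$. With $\Phi$ the standard normal distribution function,
\[
\sup_{x\in\R}\Big|\PP\Big[\frac{\bz^T\bx_j}{\sqrt n\,\omega}(\hat b_j-\theta_j)\le x\ \Big|\ \cW\Big]-\Phi(x)\Big|=o_P(1).
\]
\end{theo}
All proofs are collected in Section \ref{sec.proofs}, where $\bar\varphi$ is given in (\ref{eq.phibar}).

\medskip\noindent\textbf{Remark 1.} The weights are drawn once and no averaging over them takes place. The last statement says that the normal approximation holds for all fixed weights outside a set of vanishing probability.

\subsection{Estimation of the variance}

Let $A$ and $B$ be the supports of $\hat\beta$ and $\hat\gamma$. Put $\hat\eps=\by-\bx\hat\beta$ and $\hat U=\by-\hat b_j\bx_j-\bx^\circ\hat\beta$. The sandwich estimator $\hat\omega^2_{\rm sand}$ of \citet{bvdg15} is the empirical variance of the products $\bz_i\hat\eps_i$. We use instead the empirical variance $\hat\omega^2$ of
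\begin{equation}\label{eq.phihat}
\hat\varphi_i=\bz_i\hat U_i-\bz_i\big[\bx_B(\bx_B^T\bx_B)^{-1}\bx_B^T\hat U\big]_i
-\hat\eps_i\big[\bx_A(\bx_A^T\bx_A)^{-1}(\bx^\circ_A)^T\bz\big]_i .
\end{equation}
The second and third terms measure the influence of observation $i$ through $\hat\gamma$ and $\hat\beta$, respectively. Formula (\ref{eq.phihat}) is the infinitesimal jackknife \citep{jaeckel72} for the estimating equation.

\begin{prop}\label{prop.var}
Under (A1)--(A3), (B1) and (B2), we have $\hat\omega^2/\omega^2=1+o_P(1)$.
\end{prop}

For $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$, define
\[
\widehat{\rm se}=\frac{\sqrt n\,\hat\omega}{\bz^T\bx_j},\qquad
{\rm CI}=[\hat b_j-z\,\widehat{\rm se},\ \hat b_j+z\,\widehat{\rm se}].
\]

\begin{corr}\label{corr1}
Assume (A1)--(A3), (B1) and (B2).
\begin{enumerate}
\item $\PP[\theta_j\in{\rm CI}\mid\cW]=1-\alpha+o_P(1)$.
\item A sequence $\vartheta_n$ of functions of $\cW$ satisfies $\PP[\vartheta_n\in{\rm CI}]\to1-\alpha$ if and only if $\vartheta_n=\theta_j+o_P(n^{-1/2})$.
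\item If two independent samples of size $n$ from $P$ are analyzed with the same weights, then
\[
\frac{\hat b_j^{[1]}-\hat b_j^{[2]}}{\{(\widehat{\rm se}^{[1]})^2+(\widehat{\rm se}^{[2]})^2\}^{1/2}}\Rightarrow{\cal N}(0,1).
\]
\end{enumerate}
\end{corr}
By the second statement, $\theta_j$ is essentially the only data-independent number that the interval covers at the nominal level. The third makes no reference to a target. It gives a calibrated test of whether two studies agree, without a sparse model for either.

The sandwich formula does not have these properties. Let ${\rm CI}_{\rm sand}$ be the interval with $\hat\omega_{\rm sand}$ in place of $\hat\omega$.

\begin{prop}\label{prop.fail}
For every $\epsilon>0$ there is a $\kappa$ with the following property. Suppose that (B1) and (B2) hold, $\lambda\to0$, $\tau/\lambda\to0$ and $p>\lambda^{-2}$. Then there are distributions satisfying (A1)--(A3) for which
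\[
\limsup_{n\to\infty}\PP[\vartheta_n\in{\rm CI}_{\rm sand}]\le\epsilon
\]
for every sequence $\vartheta_n$ of functions of $\cW$. In these distributions, $Y$ is a linear function of $X$ plus an independent Gaussian error.
\end{prop}
The failure is thus a failure of the standard error, and no reinterpretation of the parameter can repair it.

\subsection{Interpretation of the target and the role of sparsity}

Let $\beta^0$ and $\gamma^0$ (with $\gamma^0_j=0$) be the coefficients of the linear projections of $Y$ on $X$ and of $X_j$ on the other covariables. Their residuals are $\eps$ and $Z^0$, and their numbers of non-zero entries are $s_0$ and $s_j$. Let $\beta^\lambda$ and $\gamma^\lambda$ be the two Lasso solutions when sample averages are replaced by expectations and all weights equal $\lambda$. With $Z^\lambda=X_j-X^T\gamma^\lambda$, the population version of (\ref{eq.est}) is
\[
\theta_j^\lambda=\frac{\EE[Z^\lambda(Y-(X^\circ)^T\beta^\lambda)]}{\EE[Z^\lambda X_j]}
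=\beta^0_j+\frac{(\gamma^0-\gamma^\lambda)^T\,\EE[X^\circ(X^\circ)^T]\,(\beta^0-\beta^\lambda)}{\EE[Z^\lambda X_j]} .
\]
The second equality follows from $\EE[X\eps]=0$ and $\EE[X^\circ Z^0]=0$. So $\theta^\lambda_j$ differs from $\beta^0_j$ by the linear confounding which both penalized regressions leave unexplained.

\begin{prop}\label{prop.int}
Assume (A1)--(A3), (B1) and (B2).
\begin{enumerate}
\item $\theta_j=\theta_j^\lambda+O_P\{1/(\lambda\sqrt n)+\tau/\lambda\}$.
\item $\theta_j=\beta_j^0+O_P\{(s_0+s_j)\lambda^2+1/n\}$.
\item If $(s_0+s_j)\lambda^2\to0$, then $\hat\omega^2$ and $\hat\omega_{\rm sand}^2$ both equal $\EE(Z^0\eps)^2+o_P(1)$.
\end{enumerate}
\end{prop}
Take $\lambda=D\sqrt{L/n}$ and $s_0+s_j=o(\sqrt n/L)$. For $p\ge n$, these are the $\ell_0$-sparsity conditions of \citet{bvdg15}. Then CI has asymptotically exact coverage for $\beta^0_j$ and the same asymptotic length as the sandwich interval. The correction costs nothing to first order in the sparse case.

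\section{Discussion}

Table \ref{tab1} sets the results beside the sparse theory.

\begin{table}[!htb]
\begin{center}
\begin{tabular}{l|l|l}
situation & target & variance\\ \hline\hline
$s_0+s_j=o(\sqrt n/L)$ & projected coefficient $\beta^0_j$ & sandwich or (\ref{eq.phihat})\\
$s_0+s_j=o(n/L)$ & pseudo-true value $\theta_j$ & sandwich or (\ref{eq.phihat})\\
no sparsity & pseudo-true value $\theta_j$ & (\ref{eq.phihat}); the sandwich can fail
\end{tabular}
\end{center}
\caption{Inference under (A1)--(A3), (B1) and (B2), with $\lambda=D\sqrt{L/n}$.}\label{tab1}
\end{table}

Three limitations should be kept in mind. First, $\theta_j$ belongs to the procedure as well as to the population, like the targets used for random forests by \citet{mh16}. The error bound in part 1 of Proposition \ref{prop.int} tends to zero when $\tau=o(\lambda)$, but it is much larger than $n^{-1/2}$. We do not claim that CI covers $\theta_j^\lambda$.

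Second, the proof uses both perturbations in (\ref{eq.weights}). The variables $\zeta_l$ give the rate $\sqrt n$. The variables $E_l$ keep influential coordinates away from the boundary between being selected and not, which gives normality. We make no claim for exactly equal weights or for cross-validated penalties.

Third, (A1) demands lighter tails of the response than \citet{bvdg15} do, and it bounds the largest eigenvalue of $\Sigma$, which they do not. Our theorem removes their sparsity conditions, but it does not contain their theorem as a special case.

\section{Proofs}\label{sec.proofs}

The constants $C,c>0$ depend only on $\kappa$, and $D$ is chosen large in terms of them. Put $\eta=1/(\lambda\sqrt n)$. By (B1),
\begin{equation}\label{eq.scales}
\eta\le\frac1{D\sqrt L}\to0,\qquad n\ge D^2L,\qquad \lambda/\nu\ge DL,\qquad n\lambda\nu\ge D .
\end{equation}
We write $Qf$ or $Q[f]$ for $\int f\,dQ$, and $\|f\|_{P,q}$ for the norm in $L_q(P)$. The symbols $\EE_\mu$ and $\Var_\mu$ indicate conditioning on the base weights $\mu$ of both regressions. Statements about the regression of $Y$ on $X$ hold, with the same proofs, for the nodewise regression.

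We use three standard facts.
\begin{description}
\item[(F1)] Let $P_m=n^{-1}\sum_{i\le m}\delta_{V^{(i)}}$ with $n-2\le m\le n$. Under (A1), a fixed $s\times s$ principal block of $(P_m-P)[VV^T]$ has operator norm at most $C\{\sqrt{(s+x)/n}+(s+x)/n\}$ with probability at least $1-2e^{-x}$. This is Bernstein's inequality with a covering argument \citep[Ch.~4]{versh18}.
\item[(F2)] If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th of them, then $\Var F\le\sum_i\EE(F-F_i)^2$ \citep[Th.~3.1]{blm13}.
\item[(F3)] A function of the variables $\zeta$ which is $1$-Lipschitz in the Euclidean norm has variance at most $4$ \citep{bl97}.
\end{description}

\subsection{Preliminary results}

Call a finite positive measure $Q$ \emph{regular} if $QY^2\le C_0$ and
\[
C_0^{-1}\|a\|_2^2\le Q(X^Ta)^2\le C_0\|a\|_2^2\quad\text{whenever }\|a\|_0\le K:=c_0n/L .
\]
By (F1) and a union bound, we can fix $C_0\geq 1$ and $c_0$ such that $P_m$ is regular with probability at least $1-Ce^{-cn}\ge1-C(np)^{-50}$. Put $k=4C_0^2/\lambda^2$. For large $D$, any fixed multiple of $\lambda^{-2}$ is smaller than $K$. Also $k/n\le C\eta^2$.

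For vectors $\beta,\gamma$ with supports $A,B$ (where $j\notin B$) and a number $t$, define the linear forms
\[
r=Y-X^T\beta,\qquad Z=X_j-X^T\gamma,\qquad U=Y-tX_j-(X^\circ)^T\beta .
\]
Let $u(Q,\beta)=Q[Xr]$ and $M_A=Q[X_AX_A^T]$. Define
\begin{align*}
\varphi_Q&=Z(U-X_B^Ta)-(X_A^Td)\,r,\qquad a=M_B^{-1}Q[X_BU],\quad d=M_A^{-1}Q[X^\circ_AZ],\\
\chi_{Q,l}&=\big(X_l-X_A^TM_A^{-1}Q[X_AX_l]\big)\,r .
\end{align*}
We write $\beta(Q)$ and $\gamma(Q)$ for the Lasso solutions with $Q$ in place of $P_n$. At these solutions, put $u_l(Q)=Q[X_lr]$ and $\Psi_t(Q)=Q[ZU]$. The optimality conditions are
\begin{equation}\label{eq.kkt}
\sgn(\beta_l)\,u_l(Q,\beta)=\lambda_l\quad(l\in A),\qquad |u_l(Q,\beta)|\le\lambda_l\quad(l\notin A).
\end{equation}
For a point $v\in\R^{p+1}$ and $0\le w\le1$, let $Q_w=Q+w\delta_v/n$.

\begin{lemm}\label{lem.det}
Let $Q$ be regular, let all weights be at least $\lambda/2$, and let $|t|\le C$.
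\begin{enumerate}
\item If $Qr^2\le C_0$, at most $k$ entries of $u(Q,\beta)$ have modulus at least $\lambda/2$. The solution $\beta(Q)$ is unique, has at most $k$ non-zero entries, and has norm at most $2C_0$. The quantities $\beta(Q)$, $u_l(Q)$ and $\Psi_t(Q)$ are $C$-Lipschitz functions of the weights.
\item If $Q_1$ is also regular, then
\[
\Psi_t(Q_1)-\Psi_t(Q)=\frac1n\int_0^1\varphi_{Q_w}(v)\,dw,\qquad
u_l(Q_1)-u_l(Q)=\frac1n\int_0^1\chi_{Q_w,l}(v)\,dw,
\]
where the integrands are evaluated at $\beta(Q_w)$ and $\gamma(Q_w)$.
\item Fix $\beta$ and $\gamma$, each with at most $k$ non-zero entries and norm at most $2C_0$. The linear forms in $\varphi_Q$ have coefficient vectors of norm at most $C$, and the function $v\mapsto\varphi_{Q_w}(v)-\varphi_Q(v)$ has norm at most $C\eta^2$ in $L_4(P)$. The same holds for $\chi_{Q,l}$.
\end{enumerate}
\end{lemm}
\begin{proof}
1. If $|S|\le K$, regularity and Cauchy--Schwarz give $\|u(Q,\beta)_S\|_2\le C_0$. Since $k+1\le K$, this proves the count. A Lasso solution has $Qr^2\le QY^2$, so by (\ref{eq.kkt}) its support has size at most $k$. Two solutions have the same fitted values, and hence coincide by regularity. Moreover $\|\beta\|_2^2\le C_0Q(X^T\beta)^2\le4C_0^2$.

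Let $\beta$ and $\tilde\beta$ be the solutions for weights $\lambda_l$ and $\tilde\lambda_l$. Their optimality conditions give
\begin{equation}\label{eq.mono}
Q\{X^T(\beta-\tilde\beta)\}^2\le\sum_l(\tilde\lambda_l-\lambda_l)(|\beta_l|-|\tilde\beta_l|).
\end{equation}
The Lipschitz bound for $\beta(Q)$ follows by regularity. The other two follow from it by Cauchy--Schwarz.

2. Every $Q_w$ is regular, so the solutions are unique and continuous in $w$. For a given sign pattern, (\ref{eq.kkt}) reduces to finitely many polynomial inequalities in $w$. Hence $[0,1]$ splits into finitely many intervals on which the signs are constant. Inside each interval, differentiating (\ref{eq.kkt}) gives
\[
\dot\beta_A=n^{-1}Q_w[X_AX_A^T]^{-1}(X_Ar)(v),\qquad \dot\gamma_B=n^{-1}Q_w[X_BX_B^T]^{-1}(X_BZ)(v).
\]
Both formulas now follow from the product rule.

3. The coefficient bounds follow from regularity. If $d_w$ is the vector $d$ computed with $Q_w$, then
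\[
d_w-d=\frac wn\,Q_w[X_AX_A^T]^{-1}\big(X_A^\circ Z-X_AX_A^Td\big)(v).
\]
Since $Q_w[X_AX_A^T]\succeq M_A$, we have at the point $v$
\[
|X_A^T(d_w-d)|\le C_0n^{-1}\|X_A\|_2^2\,(|Z|+|X_A^Td|).
\]
The same argument applies to $a$ and to the coefficients in $\chi_{Q,l}$. By (A1), $\|X_A\|_2^2/n$ has norm at most $Ck/n$ in $L_{12}(P)$. H\"older's inequality completes the proof.
\end{proof}

The integrands in part 2 are evaluated at a point which has helped to select $A$ and $B$. The next lemma removes this dependence.

\begin{lemm}\label{lem.dec}
Fix $\mu$, a regular $Q$ and $w\in[0,1]$. Let $V\sim P$ be independent of $\zeta$, and put $Q_w=Q+w\delta_V/n$. Let $\Omega'$ be the event that $Q_w$ is regular, $\|X\|_\infty\le8\kappa\sqrt L$, and all variables $\zeta$ have modulus at most $50L$. For every measurable $h\ge0$,
\[
\EE_\mu\big[h(\beta(Q_w),\gamma(Q_w),V)1_{\Omega'}\big]\le C\,\EE_\mu\big\|h(\beta(Q),\gamma(Q),\cdot)\big\|_{P,2}.
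\]
\end{lemm}
\begin{proof}
\emph{Step 1: the density of the Lasso.} Let $q_l$ and $\bar F_l$ be the density and the survival function of $\mu_l+\nu\zeta_l$. Give the vectors with support $A$ the $|A|$-dimensional Lebesgue measure, with unit mass at the origin. For a regular measure $R$, define
\[
{\cal B}_R=\{\beta:\ |A|\le k,\ \ \sgn(\beta_l)u_l(R,\beta)>\lambda/2\text{ for all }l\in A\}
\]
and, with $u=u(R,\beta)$,
\[
\pi_R(\beta)=\det R[X_AX_A^T]\ \prod_{l\in A}q_l(\sgn(\beta_l)u_l)\prod_{l\notin A}\bar F_l(|u_l|).
\]
For fixed support and signs, the equalities in (\ref{eq.kkt}) express $(\lambda_l)_{l\in A}$ as an invertible affine function of $\beta_A$. Its Jacobian has modulus $\det R[X_AX_A^T]$. The inequalities in (\ref{eq.kkt}) involve only the remaining weights. By uniqueness, the density of $\beta(R)$ on ${\cal B}_R$ is therefore $\pi_R$, except that $\bar F_l(|u_l|)$ is replaced by $1$ when $|u_l|\le\lambda/2$. The product of the replaced factors is at least $(1-e^{-\lambda/(2\nu)})^p\ge1/2$, by (\ref{eq.scales}). So on ${\cal B}_R$ the density lies between $\pi_R$ and $2\pi_R$.

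\emph{Step 2: a domain which does not depend on $V$.} On $\Omega'$ all weights are at least $3\lambda/4$, so $\beta=\beta(Q_w)$ belongs to ${\cal B}_{Q_w}$. Furthermore $Qr^2+w\,r(V)^2/n\le C_0$. Hence
\[
\|u(Q_w,\beta)-u(Q,\beta)\|_\infty=w\|X\|_\infty|r(V)|/n\le C\sqrt{L/n}<\lambda/4 .
\]
Thus $\beta$ also belongs to ${\cal C}=\{\beta\in{\cal B}_Q:\ Qr^2\le C_0\}$. Every element of ${\cal C}$ has norm at most $2C_0$.

\emph{Step 3: the density ratio.} Fix $\beta\in{\cal C}$. The function
\[
u\mapsto\sum_{l\in A}\log q_l(\sgn(\beta_l)u_l)+\sum_{l\notin A}\log\bar F_l(|u_l|)
\]
is concave, because $q_l$ and $\bar F_l$ are log-concave and $\bar F_l$ is decreasing. Let $g$ be a supergradient at $u(Q,\beta)$. It does not depend on $V$. Every entry satisfies $|g_l|\le1/\nu$. If $|u_l(Q,\beta)|<\lambda/2$, then $l\notin A$ and $|g_l|\le\nu^{-1}e^{-\lambda/(2\nu)}$. By Lemma \ref{lem.det} there are at most $k$ other indices. With (\ref{eq.scales}),
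\[
\frac{\|g\|_2}n\le\frac{\sqrt{k+1}}{n\nu}\le\frac CD .
\]
Concavity and the determinant formula for a rank one update give
\[
\frac{\pi_{Q_w}(\beta)}{\pi_Q(\beta)}\le\rho_\beta(V):=\Big(1+\frac{C_0\|X_A\|_2^2}n\Big)\exp\Big(\frac{|r(V)|\,|g^TX|}n\Big).
\]
The exponent is at most $C/D$ times the product of the moduli of two linear forms with unit coefficient vectors. For large $D$, (A1) therefore gives $\|\rho_\beta\|_{P,4}\le C$, uniformly over ${\cal C}$.

\emph{Step 4.} Mark the corresponding nodewise objects with primes. Given $V$, the two solutions are independent, because their weights are. By Steps 1--3, the expectation in the lemma is at most
\[
4\int_{{\cal C}\times{\cal C}'}P\big[h(\beta,\gamma,\cdot)\rho_\beta\rho'_\gamma\big]\,\pi_Q(\beta)\pi'_Q(\gamma)\,d\beta\,d\gamma .
\]
H\"older's inequality bounds the inner integral by $C\|h(\beta,\gamma,\cdot)\|_{P,2}$. On this domain, $\pi_Q\pi'_Q$ is at most the density of $(\beta(Q),\gamma(Q))$.
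\end{proof}

For $m\in\{n-1,n\}$, let $\Omega$ be the event that $P_m$ and $P_{m-1}$ are regular, $\|X^{(m)}\|_\infty\le8\kappa\sqrt L$, and all variables $\zeta$ have modulus at most $50L$. It is independent of $\mu$, and its complement has probability $O((np)^{-49})$. For all data and weights,
\[
P_mr^2\le P_mY^2,\qquad P_mZ^2\le P_mX_j^2,\qquad \|\beta(P_m)\|_1\le P_mY^2/\lambda,
\]
and likewise for $P_{m-1}$. So $u_l$ and $\Psi_t$ are dominated by variables which do not depend on the weights and have $L_4$ norm $O(\sqrt n)$. Events of probability $O((np)^{-49})$ contribute $O(n^{-20})$ to their first two moments. We omit such terms below.

Take $Q=P_{m-1}$ and $v=V^{(m)}$, and let $\psi$ be a function on $\R^{p+1}$ which depends only on $\mu$. Let $t$ be a function of $\mu$ with $|t|\le C$. Lemma \ref{lem.dec}, applied conditionally on $Q$, and part 3 of Lemma \ref{lem.det} give
\begin{equation}\label{eq.key}
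\EE_\mu\big[(\varphi_{Q_w}-\psi)^2(V^{(m)})1_\Omega\big]\le
C\,\EE_\mu\big[\|\varphi_Q-\psi\|_{P,4}^2\,1_{\{Q\text{ regular}\}}\big]+C\eta^4
\end{equation}
for every $w\in[0,1]$. Here, and from now on, each $\varphi$ is evaluated at the solutions for the measure in its subscript. The same inequality holds for $\chi_{\cdot,l}$ and for the product $Zr$.

\begin{lemm}\label{lem.var}
Let $m\in\{n-1,n\}$, and let $F$ be $u_l(P_m)$ or $\Psi_t(P_m)$, with $t$ as above. For every $\mu$,
\[
\Var_\mu(\EE[F\mid\cW])\le C\nu^2,\qquad \Var_\mu(F)\le C/n .
\]
\end{lemm}
\begin{proof}
The data are independent of $\zeta$, so Jensen's inequality gives $\Var_\mu(\EE[F\mid\cW])\le\EE_\mu\Var_\mu(F\mid\text{data})$. When $P_m$ is regular, $F$ is $C\nu$-Lipschitz in $\zeta$ by Lemma \ref{lem.det}. The first bound follows from (F3).

Now apply (F2) conditionally on $\cW$, with $F_i$ computed without observation $i$. By part 2 of Lemma \ref{lem.det} and (\ref{eq.key}) with $\psi=0$, we have $\EE_\mu(F-F_m)^2\le C/n^2$. Exchangeability gives $\EE_\mu\Var(F\mid\cW)\le C/n$. Adding the first bound proves the second.
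\end{proof}

Let $\beta^*$ and $\gamma^*$ be the Lasso solutions for the measure $P$ and the base weights $\mu$. Let $r^*,Z^*,U^*$ be the associated linear forms. Their coefficient vectors have norm at most $C$. By (A1), so do $u^*=P[Xr^*]$ and $P[XZ^*]$. Hence the set
\[
T=\{j\}\cup\{l:|u_l^*|\ge\lambda/2\}\cup\{l:|P[X_lZ^*]|\ge\lambda/2\}
\]
has size at most $C/\lambda^2$. It depends only on $\mu$ and contains the supports of $\beta^*$ and $\gamma^*$.

\begin{lemm}\label{lem.cons}
Let $m\in\{n-1,n\}$, and let $A,B$ be the supports of $\beta(P_m),\gamma(P_m)$. Then
\[
\|\beta(P_m)-\beta^*\|_2+\|\gamma(P_m)-\gamma^*\|_2=O_P(\eta).
\]
The block of $(P_m-P)[VV^T]$ belonging to $Y$ and the covariables in $T\cup A\cup B$ has operator norm $o_P(1)$.
\end{lemm}
\begin{proof}
Put $\Delta=\beta(P_m)-\beta^*$, $\hat\Sigma=P_m[XX^T]$ and $e=P_m[Xr^*]-u^*$. Then $u:=u(P_m)=u^*+e-\hat\Sigma\Delta$, so
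\[
\Delta^T\hat\Sigma\Delta=\sum_l\Delta_l\{e_l-(u_l-u_l^*)\}.
\]
With probability tending to one, $\Omega$ holds and, by Bernstein's inequality, $\|e\|_\infty\le\lambda/8$. Work on this event. For $l\notin T$ we have $\beta_l^*=0$ and $\Delta_l(u_l-u_l^*)\ge(\lambda/4)|\Delta_l|$, so the $l$th summand is not positive. For $l\in T$, monotonicity of the subdifferential of the absolute value gives $\Delta_l(u_l-u_l^*)\ge-\nu|\zeta_l||\Delta_l|$. Since $\|\Delta\|_0\le K$,
\[
\|\Delta\|_2\le C_0(\|e_T\|_2+\nu\|\zeta_T\|_2)=O_P(\sqrt{|T|/n})=O_P(\eta).
\]

If $l\in A\setminus T$, then $|u_l-u_l^*|\ge\lambda/4$, and so $|(\hat\Sigma\Delta)_l|\ge\lambda/8$. Regularity gives $\|(\hat\Sigma\Delta)_A\|_2\le C_0\|\Delta\|_2$. Hence $|A\setminus T|=O_P(\eta^2/\lambda^2)$, and the same holds for $B$. With probability tending to one, $(A\cup B)\setminus T$ thus has at most $\eta n/L$ elements. By (F1) and a union bound over all such sets, the operator norm is $O_P(\sqrt\eta)$.
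\end{proof}

For $y\in\R^p$ and an index set $S$, let $\Pi_Sy$ be the vector which equals $\Sigma_{SS}^{-1}y_S$ on $S$ and zero elsewhere.

\begin{lemm}\label{lem.proj}
Assume also (B2), and let $A$ be the support of $\beta(P_{n-1})$. There is a set $\bar A$, depending only on the base weights of this regression, such that for every fixed unit vector $y$,
\[
\EE\|\Pi_Ay-\Pi_{\bar A}y\|_2^2\le C(n\tau^2)^{-1/3}.
\]
\end{lemm}
\begin{proof}
Put $N(S)=y^T\Pi_Sy$ and $J(S)=y-\Sigma\Pi_Sy$. The vector $\Pi_Sy$ is the projection of $\Sigma^{-1}y$ onto the vectors supported in $S$, for the inner product given by $\Sigma$. Both $\Pi_Sy$ and $J(S)$ have norm at most $C$, and $J(S)$ vanishes on $S$. For $S\subseteq S'$, Pythagoras' theorem and the eigenvalue bounds give
\begin{equation}\label{eq.pyth}
c\|\Pi_{S'}y-\Pi_Sy\|_2^2\le N(S')-N(S)\le C\min\big\{\|J(S)_{S'\setminus S}\|_2^2,\ \|(\Pi_{S'}y)_{S'\setminus S}\|_2^2\big\}.
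\end{equation}

Consider the gaps $G_l=\lambda_l-|u_l(P_{n-1})|\ge0$, which vanish on $A$. Put $x=(\tau/n)^{1/3}$ and $\epsilon_n=(n\tau^2)^{-1/3}$, so that $\epsilon_n=x/\tau=1/(nx^2)$. Define
\[
\tilde A=\{l:G_l\le x\}\supseteq A,\qquad \bar A=\{l:\EE_\mu G_l\le x/2\}.
\]
Lemma \ref{lem.var} gives $\Var_\mu G_l\le C/n$ for all $l$ and all $\mu$. We apply Chebyshev's inequality given $\mu$. Each $l\in\bar A$ lies outside $\tilde A$ with probability at most $C\epsilon_n$, and each $l\notin\bar A$ lies in $A$ with probability at most $C\epsilon_n$. The vectors $J(\bar A)$ and $\Pi_{\bar A}y$ are fixed given $\mu$. So (\ref{eq.pyth}) yields
\begin{align}
\EE[N(A\cup\bar A)-N(\bar A)]&\le C\,\EE\|J(\bar A)_{A\setminus\bar A}\|_2^2\le C\epsilon_n,\label{eq.s1}\\
\EE[N(\bar A)-N(\tilde A)]&\le\EE[N(\bar A)-N(\bar A\cap\tilde A)]\le C\,\EE\|(\Pi_{\bar A}y)_{\bar A\setminus\tilde A}\|_2^2\le C\epsilon_n.\label{eq.s2}
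\end{align}

It remains to compare $\tilde A$ with $A$. Fix $l$, condition on the data and on all draws except $E_l$, and suppose that $\Omega$ holds. Then $\lambda_l$ is a constant plus $\tau E_l$. Let $\beta^{[l]}$ be the Lasso solution under the constraint $\beta_l=0$, and put $m_l=|u_l(P_{n-1},\beta^{[l]})|$. Neither depends on $E_l$. By (\ref{eq.kkt}), $l\notin A$ if and only if $\lambda_l\ge m_l$. In that case the solution is $\beta^{[l]}$, so that $J(A)$ does not vary with $E_l$, and $G_l=\lambda_l-m_l$. For the exponential distribution, the conditional probabilities satisfy
\[
\PP[m_l\le\lambda_l\le m_l+x]\le(x/\tau)\,\PP[\lambda_l\ge m_l].
\]
Therefore
\[
\EE\big[J(A)_l^2\,1_{\{l\in\tilde A\setminus A\}}1_\Omega\big]\le\epsilon_n\,\EE\big[J(A)_l^2\big].
\]
Summing over $l$ and using (\ref{eq.pyth}) gives $\EE[N(\tilde A)-N(A)]\le C\epsilon_n$. Adding (\ref{eq.s1}) and (\ref{eq.s2}), we obtain $\EE[N(A\cup\bar A)-N(A)]\le C\epsilon_n$. By (\ref{eq.pyth}) and (\ref{eq.s1}), both $\Pi_Ay$ and $\Pi_{\bar A}y$ have mean squared distance at most $C\epsilon_n$ from $\Pi_{A\cup\bar A}y$.
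\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\emph{The rate.} Put $H=\bz^T\bx_j/n$. By (\ref{eq.kkt}), $H=\|\bz\|_2^2/n+\sum_l\lambda_l'|\hat\gamma_l|$. So $H\ge0$ always, and $H\ge1/C_0$ when $P_n$ is regular. In particular $\EE[H\mid\cW]\ge c$. Define
\[
\bar\theta=\EE_\mu\Psi_0(P_n)/\EE_\mu H .
\]
Then $|\bar\theta|\le C$ and $|\theta_j|\le C$. From now on $t=\bar\theta$ and $\Psi=\Psi_{\bar\theta}(P_n)$. We have
\[
\Psi=H(\hat b_j-\bar\theta),\qquad \EE_\mu\Psi=0,\qquad \EE[\Psi\mid\cW]=\EE[H\mid\cW]\,(\theta_j-\bar\theta).
\]
Also $H=\Psi_0(P_n)-\Psi_1(P_n)$. Lemma \ref{lem.var} now gives
\begin{equation}\label{eq.rates}
\hat b_j-\bar\theta=O_P(n^{-1/2}),\qquad \theta_j-\bar\theta=O_P(\nu)=o_P(n^{-1/2}),\qquad H-\EE_\mu H=O_P(n^{-1/2}).
\end{equation}
This proves the first claim.

\emph{The limiting quadratic form.} Assume (B2). Let $\bar A$ and $\bar B$ be the sets from Lemma \ref{lem.proj} for the two regressions. Put
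\[
y_1=P[X(Y-(X^\circ)^T\beta^*)],\qquad y_2=P[XX_j],\qquad y_3=P[X^\circ Z^*].
\]
These vectors have norm at most $C$. Define
\begin{equation}\label{eq.phibar}
\bar\varphi=Z^*(U^*-X^T\bar a)-(X^T\bar d)\,r^*,\qquad \bar a=\Pi_{\bar B}(y_1-\bar\theta y_2),\qquad \bar d=\Pi_{\bar A}y_3 .
\end{equation}
This function depends only on $\mu$, and its linear forms have coefficient vectors of norm at most $C$.

Let $a,d$ be the coefficients in $\varphi_{P_{n-1}}$, extended by zeros. By Lemma \ref{lem.cons},
\begin{equation}\label{eq.ad}
\|a-\Pi_B(y_1-\bar\theta y_2)\|_2+\|d-\Pi_Ay_3\|_2=o_P(1).
\end{equation}
The vector $y_3$ depends only on the nodewise base weights, so it is independent of $(A,\bar A)$. Likewise $y_1$ and $y_2$ are independent of $(B,\bar B)$. Lemma \ref{lem.proj} applies to each of the three vectors and gives $\|a-\bar a\|_2+\|d-\bar d\|_2=o_P(1)$. All coefficients are bounded when $P_{n-1}$ is regular. By (A1) and bounded convergence,
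\[
\EE\big[\|\varphi_{P_{n-1}}-\bar\varphi\|_{P,4}^2\,1_{\{P_{n-1}\text{ regular}\}}\big]\to0 .
\]
Hence (\ref{eq.key}), with $m=n$ and $\psi=\bar\varphi$, yields
\begin{equation}\label{eq.close}
\sup_{0\le w\le1}\EE\big[(\varphi_{Q_w}-\bar\varphi)^2(V^{(n)})1_\Omega\big]\to0 .
\end{equation}

\emph{Linearization.} Let $F=\Psi-P_n\bar\varphi$, and let $F_i$ be the same quantity with $P_n-\delta_{V^{(i)}}/n$ in place of $P_n$. On $\Omega$, Lemma \ref{lem.det} gives
\[
F-F_n=\frac1n\int_0^1(\varphi_{Q_w}-\bar\varphi)(V^{(n)})\,dw .
\]
By (F2), exchangeability and (\ref{eq.close}), $\EE\Var(F\mid\cW)=o(1/n)$. Moreover $\EE[F\mid\cW]=-P\bar\varphi+O_P(\nu)$ by Lemma \ref{lem.var}. Thus $\Psi=(P_n-P)\bar\varphi+o_P(n^{-1/2})$. Together with (\ref{eq.rates}), this is (\ref{eq.lin}).

\emph{Non-degeneracy.} The function $\bar\varphi$ is affine in $Y$, with slope $Z^*-X^T\bar d$. By (A3),
\[
\omega^2\ge\kappa^{-2}P(Z^*-X^T\bar d)^2 .
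\]
If $j\notin\bar A$, the coefficient of $X_j$ in the slope is one, and (A2) gives $\omega^2\ge c$. If $j\in\bar A$, then $P[X_jX^T\bar d]=(y_3)_j=0$, and so
\[
P[X_j(Z^*-X^T\bar d)]=P[X_jZ^*]\ge P(Z^*)^2\ge\kappa^{-2}.
\]
Cauchy--Schwarz again gives $\omega^2\ge c$. Finally, $\|\bar\varphi\|_{P,4}\le C$ by (A1). The Berry--Esseen theorem applies to the sum in (\ref{eq.lin}) conditionally on $\cW$. By Markov's inequality, the conditional probability that the remainder exceeds any fixed positive number in modulus is $o_P(1)$. This proves the last claim.\hfill$\Box$

\subsection{Proofs of Proposition \ref{prop.var} and Corollary \ref{corr1}}

The number $\hat\varphi_i$ is $\varphi_{P_n}(V^{(i)})$ with $t=\hat b_j$. For $t=\bar\theta$, (\ref{eq.close}) at $w=1$ and exchangeability give $P_n(\varphi_{P_n}-\bar\varphi)^2=o_P(1)$. The function $\varphi_{P_n}$ is affine in $t$. Its slope has empirical second moment $O_P(1)$, by (\ref{eq.key}) with $\psi=0$ and $t=0,1$. In view of (\ref{eq.rates}),
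\[
n^{-1}\sum_i\{\hat\varphi_i-\bar\varphi(V^{(i)})\}^2=o_P(1).
\]
Since $\|\bar\varphi\|_{P,4}\le C$, the empirical variance of the $\bar\varphi(V^{(i)})$ is $\omega^2+o_P(1)$. This proves Proposition \ref{prop.var}. The same argument for the product $Zr$, using Lemma \ref{lem.cons}, gives
\begin{equation}\label{eq.sand}
\hat\omega_{\rm sand}^2=P(Z^*r^*)^2-(P[Z^*r^*])^2+o_P(1).
\end{equation}

By Theorem \ref{th1}, Proposition \ref{prop.var} and (\ref{eq.rates}),
\[
\PP[\vartheta_n\in{\rm CI}\mid\cW]=\Phi(x_n+z)-\Phi(x_n-z)+o_P(1),\qquad x_n=\sqrt n\,(\EE_\mu H)(\vartheta_n-\theta_j)/\omega .
\]
The leading term equals $1-\alpha$ at $x_n=0$ and is strictly decreasing in $|x_n|$. This gives parts 1 and 2 of the corollary. For part 3, subtract the expansions (\ref{eq.lin}) for the two samples. They have the same $\theta_j$, $\bar\varphi$ and $\EE_\mu H$, and their leading terms are independent given $\cW$.\hfill$\Box$

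\subsection{Proof of Proposition \ref{prop.int}}

1. The support $S$ of $\beta^\lambda$ has size at most $C/\lambda^2$, by the argument used for $T$. Apply (\ref{eq.mono}) under $P$. Since $\mu_l\ge\lambda$, only indices in $S$ can contribute positive terms. Hence
\begin{equation}\label{eq.pop}
\|\beta^*-\beta^\lambda\|_2\le C\tau\|(E_l)_{l\in S}\|_2=O_P(\tau/\lambda),
\end{equation}
and likewise for $\gamma^*$. By Lemma \ref{lem.cons} and regularity, replacing $(\hat\beta,\hat\gamma)$ by $(\beta^\lambda,\gamma^\lambda)$ changes $\Psi_0(P_n)$ and $H$ by $O_P(\eta+\tau/\lambda)$. Then replacing $P_n$ by $P$ changes them by $O_P(n^{-1/2})$. Both denominators are at least $c$ with probability tending to one, and $n^{-1/2}\le\eta$. The claim follows from (\ref{eq.rates}).

2. If $\max(s_0,s_j)>\lambda^{-2}$, the claim holds because $\theta_j$ and $\beta_j^0$ are bounded. Otherwise, fix the weights and let $S_0,S_j$ be the supports of $\beta^0,\gamma^0$. Outside an event of probability $O((np)^{-49})$, the measure $P_n$ is regular and both $P_n[X\eps]$ and $P_n[X^\circ Z^0]$ have supremum norm at most $\lambda/4$. For $\Delta=\hat\beta-\beta^0$, (\ref{eq.kkt}) then gives
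\[
P_n(X^T\Delta)^2+\frac\lambda4\|\Delta\|_1\le2\sum_{l\in S_0}\lambda_l|\Delta_l| .
\]
Since $\|\Delta\|_0\le K$, we get $\|\Delta\|_2^2+\lambda\|\Delta\|_1\le C\sum_{l\in S_0}\lambda_l^2$. The analogous bound holds for $\Delta'=\hat\gamma-\gamma^0$. Now
\[
\Psi_{\beta_j^0}(P_n)=P_n\big[(Z^0-X^T\Delta')(\eps-(X^\circ)^T\Delta)\big],
\]
and $P_n[Z^0\eps]$ has mean zero. Expanding the product and taking expectations over the data,
\[
|\theta_j-\beta_j^0|\le C\sum_{l\in S_0}\lambda_l^2+C\sum_{l\in S_j}(\lambda'_l)^2+C/n .
\]
Each squared weight has expectation at most $C\lambda^2$, which proves the claim.

3. By the bounds on $\Delta,\Delta'$ and Lemma \ref{lem.cons}, $\|\beta^*-\beta^0\|_2$ and $\|\gamma^*-\gamma^0\|_2$ are $o_P(1)$. By part 2, so is $\bar\theta-\beta^0_j$. The coefficient vectors of $r^*$ and $U^*$ thus approach that of $\eps$, and the coefficient vector of $Z^*$ approaches that of $Z^0$. Therefore $y_1-\bar\theta y_2=P[XU^*]$ and $y_3$ have norm $o_P(1)$, and $\|\bar\varphi-Z^0\eps\|_{P,2}=o_P(1)$. Now use Proposition \ref{prop.var} and (\ref{eq.sand}).\hfill$\Box$

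\subsection{Proof of Proposition \ref{prop.fail}}

Relabel so that $j=p$. Let $s=\lfloor\lambda^{-2}\rfloor$, fix $0<\delta\le1$, and put $h=1+\delta$. Let $X_1,\ldots,X_{p-1},\xi$ be independent standard normal variables, and let $R$ be an independent random sign. Define
\[
G=s^{-1/2}\sum_{l\le s}X_l,\qquad X_j=hG+\sqrt h\,RG,\qquad Y=2X_j-(2+h)G+\delta\xi .
\]
The variable $RG$ is standard normal and uncorrelated with $X_1,\ldots,X_{p-1}$. So (A1)--(A3) hold with a constant $\kappa$ which depends only on $\delta$.

Define $\beta^\dagger$ and $\gamma^\dagger$ by $X^T\beta^\dagger=X_j-G$ and $X^T\gamma^\dagger=\delta G$. Their residuals are
\[
r^\dagger=\sqrt h\,RG-G+\delta\xi,\qquad Z^\dagger=\sqrt h\,RG+G .
\]
For $l\le s$ we have $P[X_lr^\dagger]=-s^{-1/2}$ and $P[X_lZ^\dagger]=s^{-1/2}$. Both expectations vanish for $s<l<p$, and $P[X_jr^\dagger]=0$. Since $\lambda\to0$ and $\lambda\sqrt s\to1$, the two vectors satisfy the population optimality conditions with equal weights, up to errors of Euclidean norm $o(1)$. By strong convexity, (\ref{eq.pop}) and Lemma \ref{lem.cons}, the solutions for $P$ and for $P_{n-1}$ are within $o_P(1)$ of $\beta^\dagger$ and $\gamma^\dagger$.

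It follows that $j\in A$ with probability tending to one, and that $A$ and $B$ contain all but $o_P(s)$ of the indices $1,\ldots,s$. Also $P[Z^\dagger r^\dagger]=\delta$ and $P[Z^\dagger X_j]=2h$. By Proposition \ref{prop.int}, $\bar\theta\to1+\delta/(2h)$ in probability. So $U^*$ approaches $U^\dagger=r^\dagger-\delta X_j/(2h)$.

Direct calculation gives
\[
P[X^\circ U^\dagger]=-(1+\delta/2)P[X^\circ G],\qquad P[X^\circ Z^\dagger]=P[X\{(1+h)G-X_j\}].
\]
For any vector $y$ we have $\|\Pi_S\Sigma y-y\|_2\le C\|y_{S^c}\|_2$. With (\ref{eq.ad}) and the description of $A$ and $B$, this shows that $X^T\bar a$ approaches $-(1+\delta/2)G$, and that $X^T\bar d$ approaches $(1+h)G-X_j=G-\sqrt h\,RG$. Hence $\omega^2$ converges in probability to the variance $\omega_\delta^2$ of
\[
Z^\dagger\{U^\dagger+(1+\delta/2)G\}-(G-\sqrt h\,RG)\,r^\dagger .
\]
As $\delta\to0$, this variable converges in $L_2$ to $(3-R)G^2$, whose variance is $21$.

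On the other hand, by (\ref{eq.sand}), $\hat\omega^2_{\rm sand}$ converges in probability to the variance $\tilde\omega_\delta^2$ of
\[
Z^\dagger r^\dagger=\delta(G^2+\xi Z^\dagger),
\]
which is $O(\delta^2)$. Among intervals of a given length, the centered one has the largest normal probability. Theorem \ref{th1} therefore gives
\[
\limsup_{n\to\infty}\PP[\vartheta_n\in{\rm CI}_{\rm sand}]\le2\Phi(z\,\tilde\omega_\delta/\omega_\delta)-1 .
\]
This is at most $\epsilon$ for sufficiently small $\delta$.\hfill$\Box$

\end{document}
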